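# Deep Learning via Dynamical Systems: The Time Needed to Classify with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin and Shen proved that continuous-time residual networks are universal approximators in $L^p$ for finite $p$, and obtained rates in the time horizon in dimension one. We show how far such rates extend to higher dimensions and to $p=\infty$. Suppose that two classes in $[0,1]^n$ are separated with margin $\delta$ by some flow. How long must a flow with bounded weights run to separate them? In the plane, the worst case is $\delta^{-1}$ up to a logarithm, and the time is governed by the winding of the decision boundary. In dimension three, it is at least of order $\delta^{-3}$ and has a computable upper bound. In every dimension $n\ge4$, it is the busy beaver function of $\Theta(\delta^{-n})$. The lower bounds hold for all uniformly Lipschitz control families, and the upper bounds use one ReLU neuron at a time.

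## 1. Introduction and Problem Formulation

When a deep residual network is idealized as a flow, its depth becomes a time horizon. Li, Lin and Shen [1] showed that, for $n\ge2$, the flows of very small families of vector fields approximate every continuous target in $L^p(K)$, for compact $K\subset\mathbb R^n$ and $p<\infty$. For $n=1$ they also bounded the time needed by ReLU flows, in terms of the total variation of $\ln\varphi'$ for a target $\varphi$. They left rates in higher dimensions open.

Their universality theorem fails at $p=\infty$ because flow maps preserve topology. One may still hope for a rate on the targets that topology permits. We examine this for targets with two values, where the answer depends strongly on the dimension.

### 1.1 The Dynamical Systems Setting

A *control family* $\mathcal F$ is a set of vector fields on $\mathbb R^n$. To fix the unit of time, we assume throughout that its members are $1$-Lipschitz. The *attainable set* $\mathcal A_{\mathcal F}(T)$ consists of the finite compositions of flows of members of $\mathcal F$ with total time at most $T$. The main example is
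$$\mathcal F_{\rm ReLU}=\{x\mapsto v\,\mathrm{ReLU}(w\cdot x+b):\ |v|,|w|\le1,\ b\in\mathbb R\},$$
normalized as in [1, Section 4.2]. It is invariant under conjugation by isometries and dilations.

### 1.2 The Problem of Separation

A map $\varphi$ *separates* compact sets $A,B$ if some affine function $g$ satisfies $g\circ\varphi>0$ on $A$ and $g\circ\varphi<0$ on $B$. After scaling $g$, this says that $\|F-g\circ\varphi\|_{C(A\cup B)}<1$, where $F=1$ on $A$ and $F=-1$ on $B$.

The pair is *separable* if it is separated by the end map of a compactly supported smooth isotopy of $\mathbb R^n$. It has *margin* $\delta$ if the closed $\delta$-neighborhoods of $A$ and $B$ are separable. We study
$$\tau_{\mathcal F}(A,B)=\inf\{T:\text{ some }\varphi\in\mathcal A_{\mathcal F}(T)\text{ separates }A,B\},$$
$$\mathcal T_{\mathcal F}(\delta)=\sup\{\tau_{\mathcal F}(A,B):\ A,B\subset[0,1]^n\text{ have margin }\delta\}.$$

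## 2. Main Results and Implications

We state the results and then compare them with earlier work.

### 2.1 Notation

1. Positive constants $c,C$ depend only on $n$ unless stated otherwise, and may change between lines.
2. $U_r(X)$ is the open Euclidean $r$-neighborhood of $X$.
3. A *pixel pair* of resolution $N$ consists of two disjoint unions of closed cells of the grid of mesh $1/N$ in $[0,1]^n$.
4. Fix an optimal universal machine [21]. The *busy beaver function* $\mathrm{BB}(k)$ is the largest integer output by a binary program of length at most $k$. It eventually exceeds every computable function. By optimality, any fixed algorithm that halts on a string $q$ outputs at most $\mathrm{BB}(|q|+O(1))$.

### 2.2 Separation Results

**Theorem 2.1 (Time Horizon versus Margin).** For every control family $\mathcal F$ and all sufficiently small $\delta$:

1. If $n=2$, then $\mathcal T_{\mathcal F}(\delta)\ge c\,\delta^{-1}$ and $\mathcal T_{\rm ReLU}(\delta)\le C\delta^{-1}\log(1/\delta)$.
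2. If $n=3$, then $\mathcal T_{\mathcal F}(\delta)\ge c\,\delta^{-3}$, and $\mathcal T_{\rm ReLU}(\delta)$ is bounded by a computable function of $\lceil1/\delta\rceil$.
3. If $n\ge4$, then $\mathcal T_{\mathcal F}(\delta)\ge \mathrm{BB}(c\,\delta^{-n})$ and $\mathcal T_{\rm ReLU}(\delta)\le \mathrm{BB}(C\delta^{-n})$.

Thus four is exactly the dimension at which computable bounds cease to exist. The logarithmic gap in the plane and the true order in dimension three remain open.

In the plane we can also estimate the time for individual problems.

**Definition 2.2 (Maze and Spirality).** A *maze* in $[0,N]^2$ is a simple oriented path $\Gamma$, with integer vertices and axis-parallel edges, that joins two opposite sides and otherwise lies in the open square. Edges are taken to be maximal segments. Let $\theta(e)$ be the number of left turns minus the number of right turns before the edge $e$. The *spirality* is $\omega(\Gamma)=\max\theta-\min\theta$.

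Let $A_\Gamma(\eta)$ and $B_\Gamma(\eta)$ consist of the points of the square, to the left and right of $\Gamma$ respectively, whose $\ell^\infty$-distance from $\Gamma$ and from the boundary is at least $\eta$.

**Theorem 2.3 (Spirality Governs the Time).** Let $\Gamma$ be a maze in $[0,N]^2$, let $\frac18\le\eta\le\frac14$, and put $A=A_\Gamma(\eta)$, $B=B_\Gamma(\eta)$. For every control family $\mathcal F$,
$$\tau_{\mathcal F}(A,B)\ge\frac\pi4\big(\omega(\Gamma)-2\big),\qquad \tau_{\rm ReLU}(A,B)\le C\,\omega(\Gamma)\log N .$$

**Remark 2.4.** The lower bounds use only the inequality $|\frac d{dt}(z-z')|\le|z-z'|$ for pairs of trajectories. They therefore allow measurable controls. Up to a factor of two, they also bound the total step length of a discrete residual network with steps at most $1/2$, by linear interpolation of each layer.

### 2.3 Approximation Theory of Deep Neural Networks

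Dupont, Doucet and Teh [3], Zhang et al. [4], and Ren and Lim [5] give topological obstructions that no depth overcomes. Our lower bounds concern pairs with no such obstruction. Ruiz-Balet and Zuazua [6] construct controls for finite data sets and for $L^2$ approximation. Cheng, Li, Lin and Shen [2] identify the minimal time to reach a diffeomorphism with a sub-Finsler distance, and compute it for ReLU on an interval. In a separation problem the diffeomorphism is not prescribed. We know of no earlier determination of the worst-case time in terms of the margin.

The obstruction is specific to $p=\infty$. If a set of volume $\varepsilon$ may be misclassified, time $O(\log\frac1{\delta\varepsilon})$ suffices for every $n\ge2$ (Remark 3.3).

### 2.4 Geometry and Topology

The proofs borrow several ideas. Winding as an obstruction to factoring planar maps appears in Freedman and He [7]. Straightening orthogonal drawings by removing zigzags is due to Biedl et al. [8], and organizing this by spirality to van Goethem and Verbeek [9]. We realize each round by ReLU flows in logarithmic time, without accumulation of errors. For this we use conjugation by dilations, familiar from distortion in transformation groups [10], and a variant of the graph construction of [4].

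The three-dimensional example adapts the braid construction of Hass, Snoeyink and Thurston [11].

Deriving noncomputable geometric bounds from undecidability is Nabutovsky's method. It applies to hyperspheres in $\mathbb R^n$ for $n\ge6$ [12] and to knots of codimension two for $n\ge5$ [13]. For $2$-knots in $\mathbb R^4$, Lishak and Nabutovsky [14] obtain lower bounds exceeding every tower of fixed height. Separation lets us use a single loop in an obstacle, and hence the word problem directly. This is how we reach dimension four.

## 3. Preliminaries

This section provides the tools for the upper bounds, followed by a lemma common to the lower bounds for $n\ge3$.

### 3.1 Basic Properties of Attainable Sets

By Grönwall's inequality, each member of $\mathcal A_{\mathcal F}(T)$ is an $e^T$-bi-Lipschitz homeomorphism.

**Lemma 3.1.**

1. A pair is separable if and only if a ReLU flow map separates it.
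2. A pair in $[0,1]^n$ with margin $\delta$ is contained in a separable pixel pair of resolution $\lceil\sqrt n/\delta\rceil$.
3. There is an algorithm that halts on a pixel pair exactly when it is separable, and then outputs an integer upper bound for $\tau_{\rm ReLU}$.

*Proof.* Separation is stable under small uniform perturbations on $A\cup B$. Mollifying and cutting off the fields approximates a ReLU flow by a smooth isotopy.

Conversely, freeze the velocity of a smooth isotopy on short time intervals. On a large ball, approximate each frozen field by a finite sum of ReLU ridge functions [15]. This sum is a positive multiple of an element of the convex hull of $\mathcal F_{\rm ReLU}$, so its flow is a locally uniform limit of ReLU flow maps [1, Section 3.3]. This proves (1).

For (2), take the cells meeting each class. For (3), search through all ReLU flow maps and affine functions with rational parameters and durations. These functions can be evaluated to any accuracy and have explicit Lipschitz bounds. A strict sign condition on finitely many cubes, if true, is therefore eventually verified. ∎

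### 3.2 Planar Maps of Logarithmic Cost

**Lemma 3.2.** Let $n=2$ and $\Lambda\ge2$. Each map below is within $1/\Lambda$, uniformly on the stated square, of a member of $\mathcal A_{\rm ReLU}(C\log\Lambda)$. The same holds with the coordinates exchanged.

(a) The shear $(x+u(y),y)$ on $[-\Lambda,\Lambda]^2$, where $\mathrm{Lip}(u),|u(0)|\le\Lambda$.

(b) The map $(x,h(y))$ on $[-\Lambda,\Lambda]^2$, where $h:\mathbb R\to\mathbb R$ is increasing and $\Lambda$-bi-Lipschitz, and $|h(0)|\le\Lambda$.

(c) Any $\Lambda$-bi-Lipschitz homeomorphism $(x,H_x(y))$ of $[0,1]^2$ with every $H_x$ increasing.

*Proof.* Replacing $\Lambda$ by a fixed power improves the accuracy and enlarges the square at the cost of a constant factor in time. We may thus compose boundedly many maps already treated, with constants $\Lambda^{O(1)}$. Errors propagate through the Lipschitz constants of the exact maps.

(a) The scaling $(\lambda x,y)$ takes time $2|\log\lambda|$, using one neuron for each half-plane. Interpolate $u$ on $[-\Lambda,\Lambda]$ by $\sum_k c_k\mathrm{ReLU}(y-b_k)$, with $L=1+\sum|c_k|\le\Lambda^{O(1)}$. Divide $x$ by $L$, add the terms $L^{-1}c_k\mathrm{ReLU}(y-b_k)$ one at a time, and multiply $x$ by $L$. The total time is at most $1+4\log L$.

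(b) After mollification we may assume $|h''|\le\Lambda^{O(1)}$. Define $\kappa(0)=0$ and $\kappa'(t)=\min(\max(t,1/\Lambda),\Lambda)$. Flowing along $\mathrm{ReLU}(x-b)e_1$ for time $s$ multiplies slopes to the right of $b$ by $e^s$. Convex piecewise linear approximants of $\kappa$ are therefore obtained from $x/\Lambda$ in further time $2\log\Lambda$, as in [1, Section 4.2]. So the map $(\kappa(x),y)$ is available.

For small $\eta>0$, a scaling and three shears give
$$(x,y)\mapsto(\eta x,y)\mapsto(z,y)\mapsto(z,Y)\mapsto(\xi,Y),$$
where
$$z=y+\eta x,\qquad Y=y+h(z)-z=h(z)-\eta x,\qquad \xi=z-h^{-1}(Y).$$
Put $a=h'\circ h^{-1}$, which takes values in $[1/\Lambda,\Lambda]$. Then $|\xi|\le\Lambda\eta|x|$, and Taylor's formula gives
$$\eta x=h(z)-Y=a(Y)\xi+O(\Lambda^{O(1)}\eta^2).$$
A shear, the map $\kappa$, and another shear replace $\xi$ by
$$\kappa(a(Y)+\xi)-\kappa(a(Y))=a(Y)\xi+O(\xi^2).$$
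Dividing the first coordinate by $\eta$ now gives $(x,h(y))+O(\Lambda^{O(1)}\eta)$. Take $\eta$ to be a sufficiently large negative power of $\Lambda$.

(c) Let $h_x(y)=1+H_x(y-1)$ on $[1,2]$ and $h_x(y)=y$ elsewhere. Put $P_x^b(y)=h_x(h_x^{-1}(y)+b)$. This is $O(\Lambda^2)$-Lipschitz in $(x,y)$, and
$$P_x^{1-b}P_x^b(y)=1+H_x(y)\qquad(0\le y\le1).\tag{3.1}$$

Let $\epsilon$ be the reciprocal of an integer, and let $x_i=i\epsilon$ for $0\le i\le1/\epsilon$. Choose a piecewise linear partition of unity $b_0+b_1=1$ on $[0,1]$, with slopes $O(1/\epsilon)$, such that $b_j$ is supported in the intervals
$$I_i=[x_i-\tfrac23\epsilon,\ x_i+\tfrac23\epsilon],\qquad i\equiv j\pmod 2 .$$
Let $u_j$ equal $3i$ on each of these intervals and be affine between them. Extend $b_j,u_j$ by constants. Let $h(y)=3i+h_{x_i}(y-3i)$ on $[3i,3i+3]$, and $h(y)=y$ elsewhere. Define
$$G_j(x,y)=\big(x,\ h(y+u_j(x))-u_j(x)\big),\qquad \Phi_j=G_j\circ\big(x,\ y+b_j(x)\big)\circ G_j^{-1}.$$
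These are bounded compositions of maps of types (a) and (b).

Where $b_j(x)=0$, the map $\Phi_j$ is the identity. For $x\in I_i$ with $i\equiv j$, and $y\in[0,2]$, it replaces $y$ by $P_{x_i}^{b_j(x)}(y)$. Also, $\Phi_0$ maps $[0,1]^2$ into $[0,1]\times[0,2]$. By (3.1), $\Phi_1\Phi_0$ is within $O(\Lambda^4\epsilon)$ of $(x,1+H_x(y))$ on the unit square. Choose $\epsilon=\Lambda^{-O(1)}$ small enough and translate. ∎

**Remark 3.3.** The construction in (a) works in all dimensions $n\ge2$ and is exact for piecewise linear $u$. Given a pixel pair, shrink the cells so as to lose volume $\varepsilon$. Add to $x_n$ a staircase function of each other coordinate, so that the shrunken cells have disjoint ranges of $x_n$. Then add $\pm2$ to $x_1$ as a function of $x_n$. This classifies the shrunken cells in time $O(\log(N/\varepsilon))$.

### 3.3 From Separation Times to Fillings of Loops

Let $n\ge3$, and fix $0<\rho<r<1/10$ and $R\ge1$. For $M\ge3$, put $\Pi=(-\infty,M]\times[-R,R]^{n-1}$.

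**Definition 3.4 (Trap).** A *trap of length $M$* consists of a closed set $X$ and a smooth simple closed curve $\gamma\subset\{x_1\ge2\}$ such that:

1. $U_{2r}(X)\subset\Pi$ and $X\cap\{x_1\le2\}=(-\infty,2]\times\{0\}$;
2. $\gamma$ has length at most $RM$, and $U_{2\rho}(\gamma)$ is a tubular neighborhood contained in $U_r(X)$;
3. $\gamma$ is isotopic in $U_r(X)$ to a curve in $\{x_1<-1\}$.

**Lemma 3.5.** There are $c,C$, depending only on $n,r,\rho,R$, with the following property. If $\delta\le cM^{-1/n}$ and $T>\mathcal T_{\mathcal F}(\delta)$, then for every trap of length $M$, the constant-speed parametrization of $\gamma$ extends to a $CMe^{2T}$-Lipschitz map from the unit disk into $U_{2r}(X)$.

*Proof.* We first fold $\Pi$. Let $N=\lceil M^{1/n}\rceil$. In the $(x_1,x_j)$-plane, draw a smooth serpentine curve that follows the $x_1$-axis up to $x_1=10R$. It then makes runs of length $N$ parallel to the $x_j$-axis, spaced $10R$ apart and joined by fixed turns of curvature at most $1/(2R)$.

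Normal coordinates along this curve embed a strip $(-\infty,L]\times[-R,R]$, with bounded derivative and inverse derivative. The part $x_1\ge1$ goes into $[1,C(1+L/N)]\times[-CN,CN]$. Folding for $j=2,\dots,n$ in turn gives a smooth embedding $S$ of $\Pi$ with $\|DS\|,\|(DS)^{-1}\|\le C_0$. It is the identity for $x_1\le1$, and maps $\Pi\cap\{x_1>0\}$ into the interior of a cube
$$Q=[0,2D]\times[-D,D]^{n-1},\qquad D\le CM^{1/n}.$$

Set
$$A=S(\gamma),\qquad B=Q\setminus S(U_{2r}(X)),\qquad \delta_0=\rho/(2C_0).$$
If $U_s(p)\subset\Pi$, then $S(U_s(p))\supset U_{s/C_0}(S(p))$. Hence the closed $\delta_0$-neighborhood of $A$ lies in $S(U_\rho(\gamma))$, and that of $B$ misses $S(U_r(X))$.

Shrink the tubular neighborhood of $\gamma$, and then apply condition (3) and isotopy extension [16]. This moves $\overline{U_\rho(\gamma)}$ into $\{x_1<-1\}$ by an isotopy compactly supported in $U_r(X)$. Its conjugate by $S$ puts the two $\delta_0$-neighborhoods on opposite sides of $x_1=-1$. After rescaling $Q$ to the unit cube, the pair therefore has margin $cM^{-1/n}$.

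By the choice of $T$, an $e^T$-bi-Lipschitz homeomorphism $\varphi$ maps $A$ into an open half-space that misses $\varphi(B)$. Cone the loop $\varphi S\gamma$ to one of its points and apply $\varphi^{-1}$. This gives a $CMe^{2T}$-Lipschitz filling of $S\gamma$ in $\mathbb R^n\setminus B$.

Finally, map $\mathbb R^n\setminus B$ into $U_{2r}(X)$ by sending points outside $Q$ to $0$, and $S(p)\in Q\setminus B$ to $\min(p_1,1)\,p$. The set $Q\setminus B$ meets $\partial Q$ only where $p_1=0$, so this map is locally $C$-Lipschitz. It takes $S\gamma$ to $\gamma$, and composing with it proves the lemma. ∎

## 4. Proof of Main Results

We proceed in order of increasing dimension.

### 4.1 Results in the Plane and the Proofs of Theorems 2.3 and 2.1(1)

A simple closed rectilinear polygon makes a net total of $4$ left turns when traversed counterclockwise. Closing a maze along the boundary of its square shows that $\theta=0$ on its last edge, as on its first.

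*Proof of Theorem 2.3.* For the lower bound, let $a(s)\in A$ and $b(s)\in B$ travel together along the two sides of $\Gamma$. At the midpoint $p$ of an edge with left unit normal $\nu$, place them at $p\pm\nu/4$. At a corner $p$ with normals $\nu,\nu'$, place them at $p\pm(\nu+\nu')/4$. Interpolate linearly. The continuous argument of $a(s)-b(s)$ has oscillation $\pi\omega(\Gamma)/2$.

Along a flow $\varphi_t$, the argument of $\varphi_t(a(s))-\varphi_t(b(s))$ changes at rate at most $1$. If $\varphi_T$ separates, all these vectors end in one open half-plane. Thus $\pi\omega(\Gamma)/2\le2T+\pi$.

For the upper bound we use the following lemma, proved below.

**Lemma 4.1.** Let $\Gamma$ be a maze in $[0,M]^2$ with fewer than $M$ edges and $\omega(\Gamma)>0$. There are a maze $\Gamma'$ in the same square, with fewer edges and $\omega(\Gamma')=\omega(\Gamma)-1$, and a map in $\mathcal A_{\rm ReLU}(C\log M)$ taking $A_\Gamma(\frac18)$ into $A_{\Gamma'}(\frac18)$ and $B_\Gamma(\frac18)$ into $B_{\Gamma'}(\frac18)$.

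A maze in $[0,N]^2$ has at most $(N-1)^2+1<N^2$ edges. Dilate it by $N$, and apply the lemma $\omega(\Gamma)$ times with $M=N^2$. The final maze is a straight segment, which proves the theorem. ∎

*Proof of Lemma 4.1.* By symmetry, assume that $\max\theta>0$ and that the edges attaining this maximum point east. Each such edge is preceded and followed by an edge pointing south.

**Tilting.** Raise the initial vertex of each maximizing edge by $1/20$. Since $\Gamma$ is a simple lattice path, the triangles swept out contain no other part of it. The resulting path $\widetilde\Gamma$ is simple. The two classes remain on their original sides, at distance at least $1/20$ from it.

The path $\widetilde\Gamma$ consists of horizontal edges alternating with $l<M$ disjoint graphs $x=f_j(y)$, $y\in J_j$. Each interval $J_j$ has integer endpoints. Each $f_j$ takes values in $\{1,\dots,M-1\}$ at points of $\frac1{20}\mathbb Z$, and is affine between consecutive such points.

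**Ordering.** Write $i\prec j$ if $J_i\cap J_j\ne\emptyset$ and $f_i<f_j$ there. This relation is acyclic. Indeed, there are no cycles of length one or two. In a shortest longer cycle, choose the interval with the lowest upper endpoint. Both of its neighbors contain that endpoint, so the chosen member can be omitted, a contradiction. Renumber so that $i\prec j$ implies $i<j$, and set $f_0=0$, $f_{l+1}=M$.

At each height in $\frac1{20}\mathbb Z\cap[0,M]$, fill in the undefined values $f_j(y)$ by linear interpolation in $j$. Then interpolate linearly in $y$. This extends the $f_j$ to $20M$-Lipschitz functions on $[0,M]$ with $f_{j+1}-f_j\ge1/M$.

**Straightening.** Let $\Phi$ preserve $y$, send $(f_j(y),y)$ to $(j,y)$ for $0\le j\le l$, fix $(M,y)$, and be affine in $x$ in between. This is an $M^{O(1)}$-bi-Lipschitz homeomorphism of the square. It turns each graph into a vertical edge and preserves the direction of each horizontal edge.

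Hence $\Gamma'=\Phi(\widetilde\Gamma)$ is a maze. The maximizing edges have disappeared, and all other values of $\theta$ are unchanged. The images of the two classes have $\ell^\infty$-distance at least some $\epsilon=M^{-O(1)}<1/4$ from $\Gamma'$ and from the boundary.

**Restoring the margin.** Let $h$ be the piecewise linear increasing map that fixes the integers and sends each $[j+\epsilon,j+1-\epsilon]$ onto $[j+\frac14,j+\frac34]$. The map $E(x,y)=(h(x),h(y))$ preserves every lattice edge and cell. It sends the $\ell^\infty$-neighborhood of radius $\epsilon$ of an edge onto that of radius $1/4$.

Thus $E\Phi$ takes the two classes into $A_{\Gamma'}(\frac14)$ and $B_{\Gamma'}(\frac14)$. By Lemma 3.2(b), (c) and rescaling, it is approximated within $1/8$ on the square in time $C\log M$. ∎

To pass from mazes to general pairs, we need two more facts.

**Lemma 4.2.** A maze in $[0,N]^2$ has spirality at most $CN$.

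*Proof.* Cross a given edge perpendicularly by a line at a half-integer coordinate. This line meets the maze fewer than $N$ times. The segment between two consecutive crossings, together with the corresponding subpath, is a simple closed polygon. The values of $\theta$ at these crossings therefore differ by at most $6$. At the crossing nearest one end of the line, close the initial subpath along the line and the boundary of the square. This adds at most seven corners, so $|\theta|\le11$ there. ∎

**Lemma 4.3.** After a dilation and a translation, a separable planar pixel pair of resolution $N$ is contained in $(A_\Gamma(\frac14),B_\Gamma(\frac14))$ for a maze $\Gamma$ in $\Sigma=[0,8N+32]^2$.

*Proof.* Give the cells side $8$ and center their square in $\Sigma$. Let $f=g\circ\varphi$ separate the pair, with $g$ nonconstant. Let $\widehat A$ be $A$ together with the bounded components of its complement. The set $\{f\le0\}$ is connected, unbounded and disjoint from $A$, so $\widehat A\subset\{f>0\}$.

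The set $\{f>0\}$ is also connected and unbounded, and it misses $B$. Each component of $\widehat A$ can therefore be joined to the bottom side of $\Sigma$ by a path through centers of adjacent cells not in $B$. We may keep these paths at distance at least $4$ from the other three sides. They lie in the grid with vertices $4\mathbb Z^2$.

Let $K$ be the union of $\widehat A$, the bottom side, and a minimal set of grid edges from these paths that makes the union connected. Since $\widehat A$ has connected complement, $H_1(\widehat A)=0$. Minimality then gives $H_1(K)=0$.

The closed $\ell^\infty$-neighborhood of $K$ of radius $1$ is a planar surface that deformation retracts to $K$, so it is a disk. The part of its boundary in $\Sigma$ is a maze. The classes lie on opposite sides of it, at distance at least $1$. Orient it with $A$ on the left. ∎

*Proof of Theorem 2.1(1).* The upper bound follows from Lemmas 3.1(2), 4.2 and 4.3 and Theorem 2.3.

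For the lower bound, attach to the bottom side of $[0,N]^2$ a rectangular spiral in the grid $4\mathbb Z^2$ with at least $cN$ consecutive left turns. The boundary of the $\ell^\infty$-neighborhood of radius $1$ of this union gives a maze with $\omega(\Gamma)\ge cN$. By Theorem 2.3 with $\eta=\frac18$, the pair $(A_\Gamma(\frac14),B_\Gamma(\frac14))$, scaled to the unit square, has margin $1/(8N)$. The lower bound in Theorem 2.3 is invariant under scaling, so this pair needs time at least $cN$ for large $N$. ∎

### 4.2 Results in Three Dimensions and the Proof of Theorem 2.1(2)

**The lower bound.** Choose a smooth isotopy of $\mathbb R^2$, stationary near its ends and supported in a closed disk $D_0$ that misses the origin. Let it move three small round disks by translations along the pure braid $(\sigma_1\sigma_2^{-1})^3$. Denote their centers by $z_1,z_2,z_3$ and the end map by $h$.

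Let $\zeta$ be a smooth simple closed curve through $0$ that misses the small disks and encloses exactly two of them. The map $h$ represents a pseudo-Anosov class of $P=\mathbb R^2\setminus\{z_1,z_2,z_3\}$. Consequently, the geometric intersection numbers satisfy
$$i(h^m(\zeta),\zeta)\ge\lambda^m\tag{4.1}$$
for some $\lambda>1$ and all large $m$ [17, Chapters 14 and 15].

Define $H_t$ to be the identity for $t\le4$, to run through the isotopy $m$ times on $[4,m+4]$, and to equal $h^m$ on $[m+4,m+5]$. It then retraces its path and is the identity for $t\ge2m+5$. Obtain an arc $\alpha$ by removing from $\zeta$ a short open arc that starts at $0$ and whose closure misses $D_0$. Set
$$\Delta=\{(t,H_t(y)):3\le t\le2m+6,\ y\in\alpha\},\qquad X=\Delta\cup\big((-\infty,3]\times\{0\}\big).$$
The set $\Delta$ is an embedded rectangle. Let $\gamma$ be its boundary, with the corners rounded inside $\Delta$.

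The small disks move rigidly with bounded speed. For some $r$ independent of $m$, the set $U_{2r}(X)$ therefore misses the three strands $\{(t,H_t(z_i)):t\in\mathbb R\}$. The curve $\gamma$ consists of two straight segments and two end pieces of fixed shape. It can be shrunk along $\Delta$ and then moved out along the ray. Thus $(X,\gamma)$ is a trap of length $M=2m+7$, with constants independent of $m$.

Choose $m$ to be a small multiple of $\delta^{-3}$, and let $T>\mathcal T_{\mathcal F}(\delta)$. Lemma 3.5 gives a filling $u$ of $\gamma$ that avoids the strands and has Lipschitz constant $\Lambda\le CMe^{2T}$. After increasing $C$, we may take $u$ smooth.

By the coarea formula and Sard's theorem, the first coordinate of $u$ has a regular value $t_0\in(m+4,m+5)$ whose level set has length at most $C\Lambda$. This level set has exactly two boundary points, so it contains an arc joining them. The image $\beta$ of this arc lies in the plane $t=t_0$ and has length at most $C\Lambda^2$.

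The map $(t,y)\mapsto h^mH_t^{-1}(y)$ takes the complement of the strands into $P$. It is the identity in $y$ when $t=t_0$, and it takes $\gamma$ into the arc $h^m(\alpha)$. Applying it to $u$ shows that $\beta$ is homotopic to $h^m(\alpha)$ in $P$, with endpoints fixed. Restoring the short arc gives a loop homotopic to $h^m(\zeta)$, of length at most $C\Lambda^2$.

Average over parallel copies of $\zeta$ in a fixed collar. One of them meets this loop at most $C\Lambda^2$ times. By (4.1), $\lambda^m\le CM^2e^{4T}$. Hence $T\ge c\,\delta^{-3}$ for small $\delta$.

**The upper bound.** By Lemma 3.1, it suffices to decide whether two disjoint compact rational polyhedra $A,B\subset\mathbb R^3$ are separable. We can then run the search on the finitely many separable pixel pairs of a given resolution and take the maximum.

Finitely many disjoint smooth balls can be shrunk and moved independently [16]. Hence a pair is separable exactly when it is covered by the interiors of finitely many disjoint smooth closed balls, each meeting only one class.

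If either class is empty, answer yes. Otherwise, remove an open regular neighborhood of $A\cup B$ from $S^3$, and let $Y$ be the remaining component containing $\infty$. Haken's algorithm decides whether this compact orientable $3$-manifold is irreducible, that is, whether every piecewise linear sphere in it bounds a ball in it [18, Section 4.1]. By Alexander's theorem, $Y$ is reducible exactly when some sphere in $Y$ has points of $A\cup B$ on both sides. A separable pair has such a sphere, so if $Y$ is irreducible, answer no.

If $Y$ is reducible, find such a sphere by enumeration. It divides $A\cup B$ into nonempty parts $K_1,K_2$. Moving the sphere within $Y$ until it passes through $\infty$ shows that $K_1,K_2$ lie in disjoint smooth balls in $\mathbb R^3$.

The interior of the $i$-th ball is diffeomorphic to $\mathbb R^3$ by a map fixing a neighborhood of $K_i$. Any balls separating the classes in $K_i$ can therefore be taken inside it. Thus $(A,B)$ is separable exactly when both pairs $(A\cap K_i,B\cap K_i)$ are. Each has fewer components, so the recursion terminates. ∎

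### 4.3 Results in Higher Dimensions and the Proof of Theorem 2.1(3)

**The upper bound.** Let $J\le3^{N^n}$ be the number of separable pixel pairs of resolution $N$. Given $N$ and $J$, run the algorithm of Lemma 3.1(3) on all pixel pairs in parallel until $J$ runs have halted, and output the largest bound found. The input has $O(N^n)$ bits, so the output is at most $\mathrm{BB}(CN^n)$. Now apply Lemma 3.1(2).

**The lower bound.** We use a standard encoding of the halting problem by words of linear length.

**Lemma 4.4.** There are a finitely presented group $G$ and words $w_q$ of length $4|q|+4$, computable from the binary string $q$, such that $w_q=1$ in $G$ exactly when the program $q$ halts.

*Proof.* Write $a_q=a_{q_1}\cdots a_{q_{|q|}}$ and $w_q=[d,\ a_qba_q^{-1}]$. Consider the recursively presented group
$$G_0=\langle a_0,a_1,b,d\mid w_q\text{ for all halting }q\rangle .$$
It is an HNN extension of the free group on $a_0,a_1,b$, in which $d$ centralizes the subgroup generated by the $a_qba_q^{-1}$ with $q$ halting. The elements $a_qba_q^{-1}$, over all $q$, are freely independent. By Britton's lemma, $w_q=1$ exactly when $q$ halts. Higman's theorem embeds every finitely generated recursively presented group in a finitely presented group [19]. Apply it to $G_0$, and include $a_0,a_1,b,d$ among the generators of the resulting group $G$. ∎

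*The obstacle.* In the $(x_2,x_3)$-plane, choose a polygonal wedge of circles $W$, based at $0$, with one circle for each generator of $G$. Take the presentation $2$-complex of $G$ and attach an interval at its base point. Map it piecewise linearly into $\mathbb R^n$ as follows: the generators go onto $\{3\}\times W$, the interval onto $[2,3]\times\{0\}$, and the rest into $\{2<x_1<3\}$ in general position.

Since $n\ge4$, the singular set has dimension at most $2+2-n\le0$ [20, Chapter 5]. The image $Z$ is thus obtained from the complex by finitely many identifications of points. Its fundamental group is the free product of $G$ with a free group. In particular, a word is trivial in $G$ exactly when its loop contracts in $Z$.

Fix a triangulation of $Z$ with $\{3\}\times W$ as a subcomplex. Fix $r<1/10$ such that there is a Lipschitz retraction $U_{3r}(Z)\to Z$.

*The loop.* For each generator and its inverse, fix a smooth parametrization of its circle on $[0,1]$, stationary near the corners and endpoints. A word $w$ of length $m$ then gives a smooth path $w:[0,m]\to W$. Put
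$$X=\big((-\infty,2]\times\{0\}\big)\cup Z\cup\big([3,m+6]\times W\big).$$
Let $\gamma$ follow the graph $(4+t,w(t))$ and return along the $x_1$-axis shifted by $\frac r2e_4$. Join the two parts by fixed short smooth turns in the strip $\{x_1\ge3,\ 0\le x_4\le r/2\}$ of the $(x_1,x_4)$-plane.

The curve $\gamma$ is simple and is assembled from translates of finitely many pieces. Conditions (1) and (2) of Definition 3.4 therefore hold with $M=m+7$ and with $\rho,R$ independent of $w$. If $w=1$ in $G$, then $\gamma$ contracts in $U_r(X)$. In a manifold of dimension at least four, homotopic smooth embeddings of a circle are isotopic [16]. This gives condition (3), so $(X,\gamma)$ is a trap.

*The certificate.* Define a map $U_{2r}(X)\to Z$ in three steps. Clip $x_1$ to $[2,3]$, replace $x_4$ by $\operatorname{sign}(x_4)\max(|x_4|-r/2,0)$, and apply the retraction. The first two steps land in $U_{3r}(Z)$, so the map is well defined. Its Lipschitz constant is independent of $w$, and it takes $\gamma$ to the loop $w$ in $\{3\}\times W$.

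Suppose that $m+7\le c\,\delta^{-n}$ and that $t>\mathcal T_{\mathcal F}(\delta)$ is an integer. If $w=1$, Lemma 3.5 gives a $CMe^{2t}$-Lipschitz filling of $w$ in $Z$. Simplicial approximation then gives a simplicial map into $Z$ from a triangulated disk with at most $CM^2e^{4t}$ triangles. Its boundary lies in $\{3\}\times W$ and is freely homotopic there to $w$.

Conversely, any such disk proves that $w=1$. Its existence can be decided by a finite search, since free homotopy in a finite graph is decidable. Thus one algorithm, independent of $\delta$ and $\mathcal F$, decides from $t$ and $w$ whether $w=1$, for all words of the indicated length.

*Conclusion.* Take $k=\lfloor c'\delta^{-n}\rfloor$, with $c'$ small enough that this applies to every $w_q$ with $|q|\le2k$. Suppose that $t=\mathrm{BB}(k)>\mathcal T_{\mathcal F}(\delta)$. Given $k$ and a program of length at most $k$ for $t$, we can decide which programs of length at most $2k$ halt. We can then run them and output $\mathrm{BB}(2k)+1$. The input has $k+O(\log k)$ bits, so
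$$\mathrm{BB}(2k)+1\le\mathrm{BB}(k+O(\log k)).$$
This is impossible for large $k$. Hence $\mathcal T_{\mathcal F}(\delta)\ge\mathrm{BB}(k)$, which completes the proof of Theorem 2.1. ∎
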